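# Fairwashing Integrated Gradients with a Digital Sundial

Claude

*Autonomous unpublished manuscript*

## Abstract

Anders et al. (2020) bound the error of an off-manifold attack on three explanation methods by $d/D$, the ratio of data dimension to input dimension. Their theory leaves out Integrated Gradients, the fourth method in their experiments. We determine how far this method can be manipulated, for every data set and every distribution of inputs and baselines. For standard audits, $d/D$ can be replaced by any $\varepsilon>0$: a single model, unchanged near the data, displays any valid target on all but an $\varepsilon$-fraction of input–baseline pairs. Neither a random baseline nor an exact tangent-space projection prevents this. We prove that neither the tolerance nor the exceptional set can be removed. We also find the cost of hiding gender in a credit model. With gradients of root-mean-square size $K$, the smallest probability of exposure is $1/K$ up to logarithms. For models monotone in gender, it is exactly of order $1/\log K$.

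## 1 Introduction

A bank that must explain its decisions can change its model away from the data without changing any decision. Anders et al. (2020) used this freedom to manipulate the Gradient, $x\odot\mathrm{Grad}$ and $\epsilon$-LRP methods. The $d$ derivatives along the data manifold stay out of the attacker's reach. This accounts both for their error bound $d/D$ and for their defence, the tangent-space-projected (tsp) explanation.

Integrated Gradients appears to offer a further defence. It compares the input with a baseline, which the auditor can draw at random after the model has been submitted. A target explanation then depends on up to $2D$ variables, while the attacker controls one function of $D$ variables. The resulting equations are overdetermined.

We show that they can nevertheless be solved to any accuracy outside a set of small probability. The attacker places thin walls in the empty space around the data. Like a digital sundial, each wall shows a different picture in every direction.

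Our contributions are:

- We characterize the attainable changes of Integrated Gradients for any closed data set and any audit (Theorem 2). For standard audits every valid target is attainable, even when $d=D-1$ (Corollary 3). The mode of approximation cannot be strengthened to equality or to convergence in mean (Proposition 4).
- Across a binary feature, we give an explicit attack whose size is polynomial and independent of the dimension (Theorem 5).
- We prove upper and lower bounds on the cost of hiding a protected attribute. They match up to logarithms in general and up to constants for monotone models (Theorems 6 and 9).
- We show that the tsp version of Integrated Gradients is fully manipulable (Corollary 7 and Proposition 8).

### 1.1 Related Works

Model manipulation was demonstrated by Heo et al. (2019) and, for LIME and SHAP, by Slack et al. (2020). Anders et al. (2020) attack Integrated Gradients experimentally and report that projection makes it more robust. They note that invariance holds if the whole path lies in a flat data manifold. Kumar and Kasyap (2026) give a recent training-based attack on white-box explanations.

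The closest theorem we know is due to Bilodeau et al. (2024). For a given input and feature, they construct models with prescribed local behaviour and arbitrary attribution. Their model depends on the input. Ours is fixed near the entire data set and controls all features, for almost all inputs and sampled baselines at once.

Our title refers to Falconer's (1986) sets with prescribed projections. Csörnyei (2001) treats arbitrary measures in the plane, and Chang et al. (2023) treat curves. These results prescribe which lines meet a set. We prescribe the vector obtained by integrating a gradient along each line. Exact solvability is obstructed by differential equations of the kind found by John (1938).

We borrow three ideas. Multiplying by a mean-zero function that is close to one in measure goes back to Menshov (see Kozma and Olevskii, 2001). Evading a curl constraint outside a small set is due to Alberti (1991). Theorem 9 adapts the second-moment arguments of Córdoba (1977) and Mattila (1990), and the digit constructions of Besicovitch sets by Sawyer (1987) and Keich (1999).

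### 1.2 Explanation Methods

Let $D\ge2$ and let $g\in C^1(\mathbb R^D)$ be a class score.

**Integrated Gradients** (Sundararajan et al., 2017): for an input $x$ and a baseline $\bar x$,
$$h_g(x,\bar x)=(x-\bar x)\odot A_g(x,\bar x),\qquad A_g(x,\bar x)=\int_0^1\nabla g(\bar x+s(x-\bar x))\,ds .$$
The method is *complete*: the components of $h_g$ sum to $g(x)-g(\bar x)$.

**Tsp Integrated Gradients** (Anders et al., 2020, Appendix C, with the Riemann sum replaced by its limit):
$$\hat h_g(x,\bar x)=(x-\bar x)\odot P_xA_g(x,\bar x),$$
where $P_x$ projects orthogonally onto the tangent space of the data manifold at $x$.

An *audit* is a random pair $(x,\bar x)$ with $x\ne\bar x$. The attacker knows its distribution but not its value. We write $\ell$ for the line through the two points. The letter $C$ denotes absolute constants that may change between occurrences.

## 2 Manipulation of Integrated Gradients

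### 2.1 Mathematical Background

Put $m=D-1$ and write points as $(y,t)\in\mathbb R^m\times\mathbb R$. A line transverse to $\{t=0\}$ has the form $t\mapsto(a+tb,t)$. For a smooth function $u$ supported in a bounded range of $t$, let
$$Ju(a,b)=\int_{\mathbb R}\nabla_yu(a+tb,t)\,dt .$$
We call $u$ *$\varepsilon$-small* if $\sup|u|\le\varepsilon$ and its support has volume at most $\varepsilon$. Appendix A.1 proves the following.

**Theorem 1.** *Let $\Omega\subset\mathbb R^m\times\mathbb R$ be open and let $(a,b)$ be any random vector in $\mathbb R^{2m}$. Let $F:\mathbb R^{2m}\to\mathbb R^m$ be Borel, with $F(a,b)=0$ whenever $(a,0)\notin\Omega$. For every $\varepsilon>0$ there is an $\varepsilon$-small $u\in C_c^\infty(\Omega)$ with*
$$\Pr(|Ju-F|>\varepsilon)\le\varepsilon .$$

**Intuition:** A layer at depth $t$ sees a line only through $a+tb$. It can therefore emit only waves whose frequencies in $a$ and $b$ are parallel. We multiply the target by fast oscillations that have mean zero but are close to one almost everywhere. This barely changes the target in probability, yet it moves the spectrum to frequencies that layers can emit.

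### 2.2 Path Manipulation: Theory

Let the data lie in a closed set $S\subset\mathbb R^D$. An *$\varepsilon$-copy* of $g$ is a model $\tilde g=g+u$, where $u\in C_c^\infty(\mathbb R^D\setminus S)$ is $\varepsilon$-small. It equals $g$ near $S$, so all losses and all gradients on the data are unchanged.

The effect of $u$ on an explanation is recorded by
$$\Delta_u(x,\bar x)=|x-\bar x|\,A_u(x,\bar x),$$
the integral of $\nabla u$ over the segment with respect to arc length. A Borel map $\Delta(x,\bar x)\in\mathbb R^D$ is *attainable* if, for every $\varepsilon>0$, some $\varepsilon$-copy satisfies $\Pr(|\Delta_u-\Delta|>\varepsilon)\le\varepsilon$.

Order each line lexicographically, and let $z_-<z_+$ be the points $x,\bar x$ in this order. We call $\Delta$ *additive* if, almost surely,
$$\Delta(x,\bar x)=B(\ell,z_+)-B(\ell,z_-).$$
Here $B(\ell,z)$ must be Borel, orthogonal to $\ell$, and constant in $z$ on each connected component of $\ell\cap S$. No relation between different lines is required.

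**Theorem 2.** *For every closed $S$ and every audit, a map is attainable if and only if it is a limit in probability of additive maps.*

**Proof:** *Necessity.* Given $u$, integrate $\nabla u$ along $\ell$ up to $z$, and let $B(\ell,z)$ be the component orthogonal to $\ell$. Since $\nabla u=0$ on $S$, this defines an additive map. It differs from $\Delta_u$ by a vector of length $|u(x)-u(\bar x)|\le2\varepsilon$.

*Sufficiency.* Attainable maps form a vector space that is closed under convergence in probability. Fix an index $j$ and use the $j$-th coordinate as $t$. Choose a dense set $\Lambda=\{c_1,c_2,\dots\}\subset\mathbb R$ containing no atom of $x_j$ or $\bar x_j$.

*Step 1: one wall.* We claim that, for $c\in\Lambda$ and Borel $G(\ell)\perp\ell$, the map
$$G(\ell)\,\mathbf 1[\text{the segment crosses }\{t=c\}\text{ at a point outside }S]\tag{1}$$
is attainable. Translate so that $c=0$. Choose $\tau>0$ so that both endpoints satisfy $|t|>\tau$ with probability at least $1-\varepsilon/2$. Let $u$ be supported in $\Omega=\{|t|<\tau\}\setminus S$.

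A segment with such endpoints either misses the slab or traverses it. In the first case both $\Delta_u$ and (1) vanish. In the second, the derivative of $u$ along the segment integrates to zero, so
$$\Delta_u=\sqrt{1+|b|^2}\,(Ju,\,-b\cdot Ju).$$
Since $G\perp(b,1)$, we can also write $G=\sqrt{1+|b|^2}\,(F,-b\cdot F)$. Apply Theorem 1 to $F\,\mathbf 1[(a,0)\notin S]$, conditionally on the segment crossing $\{t=0\}$. Letting its tolerance tend to zero proves the claim.

*Step 2: finitely many walls suffice.* Let $\Delta$ be additive. By linearity, we may assume that $B$ vanishes except on lines whose first nonconstant coordinate is the $j$-th. By truncation, we may assume that $B$ is bounded. Parametrize these lines as $\ell(t)$, and put
$$I_c(\ell,t)=\mathbf 1[c<t,\ \ell(c)\notin S],\qquad T(\ell,t)=\sup\{c\in\Lambda:I_c(\ell,t)=1\}.$$
If $T<t$, the part of $\ell$ between $T$ and $t$ lies in $S$, because $\Lambda$ is dense and $S$ is closed. Hence $B(\ell,t)=B(\ell,T)$ in all cases. Here $B(\ell,-\infty)$ means $\lim_n B(\ell,-n)$ where this exists, and zero elsewhere. So $B$ is measurable with respect to $\ell$ and the indicators $I_c$.

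Let $t$ be the parameter of an endpoint chosen by a fair coin. By martingale convergence, $B(\ell,t)$ is the $L^1$ limit of Borel functions $B_n$ of $(\ell,I_{c_1},\dots,I_{c_n})$. On a fixed line, $B_n$ is a step function that jumps only at those $c_i$ with $\ell(c_i)\notin S$. Thus
$$B_n=G_0(\ell)+\sum_{i=1}^nG_i(\ell)\,I_{c_i}.$$
Projecting each $G_i$ onto $\ell^\perp$ does not increase the error. Then $B_n(\ell,z_+)-B_n(\ell,z_-)$ is almost surely a sum of maps (1), and it converges to $\Delta$ in probability. $\square$

For standard audits, additivity is no restriction.

**Assumption:** one of the following holds almost surely.

- **(A)** $x\in S$ and $\ell\cap S\subset\{x,\bar x\}$.
- **(B)** The baseline is a fixed point, and $\ell\cap S$ contains no interval.

Let $S$ be a properly embedded $d$-dimensional submanifold. Condition (A) covers *noise baselines*, where $\bar x$ has a density given $x$, whenever $d\le D-2$. Indeed, the lines joining $x$ to other points of $S$ lie in a smooth image of $S\times\mathbb R$, which is a null set. It also covers baselines drawn from data on a sphere, and baselines drawn from the opposite value of a binary feature. Both have $d=D-1$.

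Condition (B) holds for almost every baseline whenever $d<D$, by polar coordinates around $x$ and Fubini's theorem. It also holds for $S=\emptyset$. In that case the inputs may have a density on $\mathbb R^D$, and an $\varepsilon$-copy alters a vanishing fraction of the outputs.

A Borel target $h^*(x,\bar x)$ is *valid* if it has three properties shared by all Integrated Gradients explanations:

1. Almost surely, $\sum_i h^*_i=g(x)-g(\bar x)$.
2. Almost surely, $h^*_i=0$ whenever $x_i=\bar x_i$.
3. If both points lie in $S$, then $h^*(\bar x,x)=-h^*(x,\bar x)$.

**Corollary 3.** *Assume (A) or (B). For every valid target $h^*$ and every $\varepsilon>0$, some $\varepsilon$-copy $\tilde g$ satisfies*
$$\Pr(|h_{\tilde g}-h^*|>\varepsilon)\le\varepsilon .$$

**Proof:** Put
$$\Delta_i=|x-\bar x|\,\frac{h^*_i-h_{g,i}}{x_i-\bar x_i},$$
with $\Delta_i=0$ if $x_i=\bar x_i$. Completeness gives $\Delta\perp\ell$ almost surely, and after a projection everywhere. Also, $\Delta$ is symmetric on $S\times S$, and $|h_{g+u}-h^*|\le|\Delta_u-\Delta|$ almost surely. It remains to show that $\Delta$ is additive.

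Under (A), consider the lines that meet $S$ in one or two points, and let $p(\ell)$ be the smallest such point. Set $B(\ell,p)=0$ and $B(\ell,z)=\pm\Delta(p,z)$, with the plus sign when $z>p$.

Under (B), consider the lines through $\bar x$ that contain no interval of $S$. Set $B(\ell,\bar x)=0$ and $B(\ell,z)=\pm\Delta(z,\bar x)$, with the plus sign when $z>\bar x$.

On all other lines set $B=0$. These definitions are Borel because $S$ is $\sigma$-compact, and they give $\Delta=B(\ell,z_+)-B(\ell,z_-)$ almost surely. $\square$

For example, with a noise baseline one may take $h^*=(g(x)-g(\bar x))\,v$, where $v$ is any picture whose pixels sum to one. An auditor who averages over $k$ sampled baselines is deceived with probability at least $1-k\varepsilon$.

The next example shows that both occurrences of $\varepsilon$ in the conclusion are needed.

**Proposition 4.** *There is an audit in $\mathbb R^3$ satisfying (A) and (B), and a smooth valid target, such that every $\tilde g\in C^2(\mathbb R^3)$ has*
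$$\Pr(h_{\tilde g}=h^*)=0\qquad\text{and}\qquad\mathbb E|h_{\tilde g}-h^*|\ge\tfrac23 .$$

**Proof:** Take $S=\mathbb R^2\times\{1\}$, $g=0$ and $\bar x=0$. Let $x=(y,1)$, with $y$ uniform on the unit disc centred at $(2,2)$, and let $h^*=(-y_1y_2,\,y_1y_2,\,0)$. Put
$$V(y)=\int_0^1(\nabla_y\tilde g)(sy,s)\,ds,\qquad W(y)=(-y_2,y_1).$$
Since $y_1,y_2\ge1$, we have $|h_{\tilde g}-h^*|\ge|W-V|$.

The $C^1$ field $W-V$ has curl $2$. The derivative of a $C^1$ field vanishes almost everywhere on its zero set, so this zero set is null. By Stokes' theorem, the mean of $|W-V|$ on the circle of radius $r$ around $(2,2)$ is at least $r$. The mean of $r$ over the disc is $2/3$. $\square$

### 2.3 Path Manipulation: Methods

We now make the attack explicit when $t=\pm\frac12$ is a binary feature. Let $S=\mathbb R^m\times\{\pm\frac12\}$ and
$$x=(a+\tfrac b2,\ \tfrac12),\qquad\bar x=(a-\tfrac b2,\ -\tfrac12).\tag{2}$$
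If $u$ is supported in $\{|t|\le\frac14\}$, then
$$h_{g+u}=h_g+(b\odot Ju,\ -b\cdot Ju).\tag{3}$$
Fix a smooth probability density $\varrho$ supported in $[-1,1]$.

**Theorem 5.** *Let $T\ge2$ and suppose that $|b|\le T$ almost surely. Let*
$$F(a,b)=\sum_{j=1}^Nv_j\cos(\alpha_j\cdot a+\beta_j\cdot b+\gamma_j),\qquad N,|v_j|,|\alpha_j|,|\beta_j|\le T .$$
*There is a function*
$$u(y,t)=\sum_{k\le T^C}w_k\cos(\xi_k\cdot y+\phi_k)\,\varrho\Big(\frac{t-t_k}\tau\Big),\qquad|w_k|,|\xi_k|,\tau^{-1}\le T^C,$$
*supported in $\{|t|\le\frac14\}$, with $\Pr(|Ju-F|>1/T)\le1/T$.*

The exponent depends on neither the dimension nor the audit. This $u$ vanishes near the data but need not be uniformly small. The proof is in Appendix A.2.

### 2.4 Path Manipulation: Credit Assessment

Consider the two-feature credit example of Anders et al., with income $y$ and gender $t=\pm\frac12$. Take $g(y,t)=t$, so that decisions depend on gender alone. Adding a function of income would not change the gender attribution.

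The auditor compares applicants of opposite gender as in (2). Their incomes $a\pm b/2$ are independent and uniform on $[0,1]$. The bank may submit any $f\in C^1(\mathbb R^2)$ with $f(y,\pm\frac12)=\pm\frac12$. Its attribution to gender is
$$H_f=\int_{-1/2}^{1/2}(\partial_tf)(a+tb,t)\,dt .$$
The honest model has $H_g=1$. We say that the bank is *exposed* if $H_f>\frac12$.

All paths lie in the unit square $Q=[0,1]\times[-\frac12,\frac12]$. Define
$$e(K)=\inf\big\{\Pr(H_f>\tfrac12):\ \|\nabla f\|_{L^2(Q)}\le K\big\}.$$

**Theorem 6.** *For $K\ge2$,*
$$\frac1{4K}\le e(K)\le\frac{C\log^3K}K .$$

**Proof of the lower bound:** The pair $(a,b)$ has density one on $\{|b|/2\le a\le1-|b|/2\}$. Put $G=\int_{-1/2}^{1/2}(\partial_yf)(a+tb,t)\,dt$. Completeness gives $H_f+bG=1$, and Cauchy–Schwarz gives $\int G^2\,da\le K^2$ for each $b$.

If $H_f\le\frac12$, then $|bG|\ge\frac12$. For fixed $b$, this holds on a set of $a$ of measure at most $4b^2K^2$. When $|b|\le1/(4K)$, the exposed values of $a$ therefore have measure at least $\frac34-\frac14=\frac12$. Integrating over $b$ gives the bound. $\square$

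Appendix A.3 constructs a model achieving the upper bound. Outside its exceptional event, this model has $|H_f|\le C\log^2K/K$. The original credit attack adds a redundant feature and makes gender look small by inflating the other attributions. Here no feature is added, and the gender attribution itself tends to zero.

## 3 Limits of Robust Explanations

### 3.1 TSP Explanations

Let $S$ be a properly embedded submanifold. Tsp Gradient explanations depend only on $g|_S$. For Integrated Gradients, the projection retains no information about $g|_S$ that the attacker cannot overwrite.

**Corollary 7.** *Assume (A), and that $\bar x\notin S$ and $x-\bar x\notin T_xS$ almost surely. For every Borel $w(x,\bar x)\in T_xS$ and every $\varepsilon>0$, some $\varepsilon$-copy satisfies*
$$\Pr\big(|\hat h_{\tilde g}-(x-\bar x)\odot w|>\varepsilon\big)\le\varepsilon .$$

**Proof:** Let $v=x-\bar x$ and $n=(1-P_x)v$. Since $v\cdot n=|n|^2>0$, we can choose a scalar $\kappa$ so that $A=w+\kappa n$ satisfies $v\cdot A=g(x)-g(\bar x)$. Then $\Delta=|v|(A-A_g)$ is orthogonal to $\ell$. It is additive by the proof of Corollary 3, which needs no symmetry when $\bar x\notin S$. Since $P_xA=w$, the error in question is at most $|\Delta_u-\Delta|$. Apply Theorem 2. $\square$

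The hypotheses hold for noise baselines when $d\le D-2$. Choosing $w=P_xA_{g'}$ reproduces the tsp explanation of any other model $g'$. For a fixed baseline, this imitation can be exact at every data point.

**Proposition 8.** *Let $S$ be compact and $\bar x=0\notin S$. Suppose that $x\mapsto x/|x|$ embeds $S$ in the unit sphere. For all smooth $g,g'$ there is a smooth $\tilde g$, equal to $g$ near $S$, with $\hat h_{\tilde g}(x,0)=\hat h_{g'}(x,0)$ for all $x\in S$.*

**Proof:** For smooth $f$, put $U_f(z)=\int_0^1(f(sz)-f(0))\,ds/s$. Then $\nabla U_f(z)=A_f(z,0)$.

Choose a smooth function $W$ on the sphere with $W(x/|x|)=U_{g'}(x)-U_g(x)$ for $x\in S$. Choose $\rho\in C_c^\infty((0,\operatorname{dist}(0,S)))$ with $\int\rho(r)\,dr/r=1$, and set
$$\tilde g(z)=g(z)+W(z/|z|)\,\rho(|z|).$$
Then $U_{\tilde g}=U_{g'}$ on $S$, so their tangential gradients agree. $\square$

If $2d+1<D$, the secant and tangent lines of $S$ cover a null set. The embedding hypothesis then holds for almost every position of the baseline.

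### 3.2 Monotone Models

An auditor could instead require the credit model to be monotone in the protected attribute. Define $e_{\rm mon}(K)$ like $e(K)$, with the extra constraint $\partial_tf\ge0$ on $Q$.

**Theorem 9.** *For $K\ge2$,*
$$\frac1{96+64\log K}\le e_{\rm mon}(K)\le\frac C{\log K}.$$
*The upper bound is achieved by a smooth $K$-Lipschitz model with $\Pr(H_f\ne0)\le C/\log K$.*

**Proof of the lower bound:** Let $w=\partial_tf\ge0$, so that $\int w(y,t)\,dt=1$ for each $y\in[0,1]$. The variable $y_t=a+tb$ is a convex combination of two independent uniform variables. Its trapezoidal density is at least $\min(4y,1,4(1-y))$ on $[0,1]$. Hence $\mathbb EH_f\ge\frac34$.

For $t\ne t'$, the pair $(y_t,y_{t'})$ has density at most $1/|t-t'|$, and $|y_t-y_{t'}|\le|t-t'|$. Therefore
$$\mathbb EH_f^2\le\iint_{Q\times Q}w(y,t)\,w(y',t')\,\frac{\mathbf 1[\,|y-y'|\le|t-t'|\,]}{|t-t'|}.$$

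Put $\delta=K^{-2}$. Where $|t-t'|\ge\delta$, the kernel is at most $1/\max(\delta,|y-y'|)$. Integrating first over $t$ and $t'$ bounds this part by $2+2\log(1/\delta)$. The remainder is a convolution kernel of $L^1$ norm $4\delta$. By Young's inequality, it contributes at most $4\delta K^2=4$.

Thus $\mathbb EH_f^2\le6+4\log K$. The claim follows from
$$\tfrac14\le\mathbb E\big[H_f\,\mathbf 1[H_f>\tfrac12]\big]\le\big(\mathbb EH_f^2\cdot\Pr(H_f>\tfrac12)\big)^{1/2}.\qquad\square$$

The matching example is in Appendix A.4. Monotonicity thus raises the gradient size needed for exposure probability $\eta$ from $\eta^{-1+o(1)}$ to $e^{\Theta(1/\eta)}$.

## 4 Conclusion

For Integrated Gradients, the dimension ratio $d/D$ does not limit fairwashing. The only constraints that survive in probability act within a single line, and random baselines and tangent-space projection do not restore robustness. A gradient bound does guarantee some probability of exposure, and monotonicity makes evasion exponentially more expensive.

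Our models are smooth functions rather than networks of a prescribed architecture. The results concern the exact path integral. For each constructed model, the approximation guarantees carry over to all sufficiently fine Riemann sums. They cover finitely many sampled baselines but do not control the exact expectation over baselines. The logarithmic gap in Theorem 6 remains open.

## A Proofs

We allow complex-valued $u$ and take real parts at the end. For an integer $L\ge2$, let
$$k_L(s)=\sum_{0<|n|<L}c_ne^{ins},\qquad c_n=-(1-|n|/L).$$
Then $1-k_L$ is the Fejér kernel, so $|1-k_L(s)|\le\pi^2/(Ls^2)$ for $|s|\le\pi$. Averaging over a uniform phase shows that, for every real random variable $\Phi$, there is a deterministic $\phi$ with
$$\Pr\big(|k_L(\Phi+\phi)-1|>L^{-1/3}\big)\le L^{-1/3}.\tag{4}$$

### A.1 Theorem 1

Let $\mathcal V$ be the set of $\mathbb C^m$-valued $F$ for which the conclusion holds for all $\varepsilon$. It is a vector space closed under convergence in probability. Put $U=\{a:(a,0)\in\Omega\}$, and let $\chi\in C_c^\infty(U)$ be complex-valued.

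*Step 1: $F=\chi(a)\,\omega\,e^{i\omega\cdot b}$ lies in $\mathcal V$ for every $\omega\in\mathbb R^m$.*

Fix $L$ large, and fix $R$ so that $\Pr(|b|>R)$ is small. Choose $\psi\in C_c^\infty(\mathbb R)$ with $\psi(s)=e^{is}$ for $|s|\le R|\omega|$. For $\mu>0$ and $0<|n|<L$, define the Schwartz functions
$$\rho_n(r)=\frac{|n|}{2\pi}\int\psi(s)\,e^{in(\mu s^2-rs)}\,ds .$$
Fourier inversion gives $\int\rho_n(r)e^{inrs}\,dr=\psi(s)e^{in\mu s^2}$. The phase in the definition has second derivative $2n\mu$, so van der Corput's lemma gives $\sup|\rho_n|=O(\mu^{-1/2})$.

Let $\zeta$ be a smooth cutoff with $\zeta(0)=1$ and $|\zeta|\le1$. Take its support so short that $\operatorname{supp}\chi\times\operatorname{supp}\zeta$ lies in $\Omega$ and has volume at most $\varepsilon$. Put
$$u(y,t)=\chi(y)\zeta(t)\sum_{0<|n|<L}\frac{c_n}{in}\,e^{in(\lambda\omega\cdot y+\phi)}\rho_n(\lambda t).$$
Fix $\mu$ so large that $|u|\le\varepsilon$ for all $\lambda$ and $\phi$. Substituting $r=\lambda t$ gives
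$$Ju=\sum_nc_ne^{in(\lambda\omega\cdot a+\phi)}\int\Big(\omega\chi+\frac{\nabla\chi}{in\lambda}\Big)\Big(a+\frac{rb}\lambda\Big)\,\zeta\Big(\frac r\lambda\Big)\,e^{inr\omega\cdot b}\rho_n(r)\,dr .$$
The functions $\chi,\zeta$ are Lipschitz and $\int(1+|r|)|\rho_n|<\infty$. Hence, uniformly in $a$, $\phi$ and $|b|\le R$,
$$Ju=F\cdot k_L\big(\lambda\omega\cdot a+\mu(\omega\cdot b)^2+\phi\big)+O(1/\lambda).$$
Take $\lambda$ large and then choose $\phi$ by (4). Since $F$ is bounded, this proves $F\in\mathcal V$.

*Step 2: $F=\chi(a)\,v\,e^{i\beta\cdot b}$ lies in $\mathcal V$ for all $v,\beta\in\mathbb R^m$.*

For $M>0$, put $\omega_n=\beta+nMv$. Then
$$\Big|\sum_n\frac{c_ne^{in\phi}}{nM}\,\omega_ne^{i\omega_n\cdot b}-v\,e^{i\beta\cdot b}\,k_L(Mv\cdot b+\phi)\Big|\le\frac{2L|\beta|}M.\tag{5}$$
The sum, multiplied by $\chi(a)$, lies in $\mathcal V$ by Step 1. Take $M=L^2$, choose $\phi$ by (4), and let $L\to\infty$.

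*Step 3: density.*

Let $\sigma$ be the law of $(a,b)$ restricted to $U\times\mathbb R^m$. Suppose that $f\in L^2(\sigma)$ is orthogonal to all functions $\chi(a)e^{i\beta\cdot b}$. Replacing $\chi$ by $\chi e^{i\alpha\cdot a}$ shows that the measure $\bar f\chi\,\sigma$ has zero Fourier transform. This holds for every $\chi$, so $f=0$.

Thus $\mathcal V$ contains every square-integrable $F$ that vanishes for $a\notin U$. Truncation gives the general case. $\square$

### A.2 Theorem 5

We approximate $\sum_jv_je^{i(\alpha_j\cdot a+\beta_j\cdot b+\gamma_j)}$ in three rounds, treating each term separately and carrying its scalar coefficient along.

*Round 1.* By (4) and (5), a term $v\,e^{i(\alpha\cdot a+\beta\cdot b)}$ can be replaced by a combination of at most $2L$ terms $\omega\,e^{i(\alpha\cdot a+\omega\cdot b)}$. Outside probability $L^{-1/3}$, the error is at most $|v|L^{-1/3}+2L|\beta|/M$.

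*Round 2.* Multiply such a term by $k_L(\lambda\omega\cdot a+\phi)$, with a new $L$ and with $\phi$ from (4). This gives
$$\sum_nc_ne^{in\phi}\,\omega\,e^{i(\xi_n\cdot a+\omega\cdot b)},\qquad\xi_n=\alpha+n\lambda\omega .$$
With $t_n=1/(n\lambda)$, we have $|t_n\xi_n-\omega|\le|\alpha|/\lambda$. Replace $\omega\,e^{i(\xi_n\cdot a+\omega\cdot b)}$ by $t_n\xi_ne^{i\xi_n\cdot(a+t_nb)}$. Outside probability $L^{-1/3}$, the error of this round is at most
$$|\omega|L^{-1/3}+2L|\alpha|(1+|\omega|T)/\lambda .$$

*Round 3.* A term $\xi\,e^{i\xi\cdot(a+t_0b)}$ differs by at most $|\xi|^2T\tau$ from $Ju_0$, where
$$u_0(y,t)=-i\,e^{i\xi\cdot y}\,\tau^{-1}\varrho((t-t_0)/\tau).$$

At the start of each round, the number of terms and the sizes of their coefficients and frequencies are at most $T^C$. We can therefore choose the parameters $L$, $M$, $\lambda$, $\tau^{-1}$ of that round, in this order, to be polynomial in $T$ and to make its total error and total failure probability at most $1/(3T)$. Its output again has polynomial size. Taking $\lambda\ge8$ and $\tau\le\frac18$ gives the support condition. $\square$

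### A.3 Upper Bound in Theorem 6

Say that a function has *bandwidth* $B$ if it equals $\int\rho(r)e^{irb}\,dr$ for a smooth $\rho$ supported in $[-B,B]$. Bandwidths add under multiplication.

*A building block.* Let $\gamma(b)=\int\rho(r)e^{irb}\,dr$ have integer bandwidth $B$. Let $\kappa$ be smooth with period $1/B$ and mean one, and write
$$1-\kappa(a)=\sum_{\xi\in2\pi B\mathbb Z\setminus\{0\}}d_\xi e^{i\xi a}.$$
Define
$$u(y,t)=\sum_\xi d_\xi\frac{|\xi|}{i\xi}\,e^{i\xi y}\rho(\xi t).$$
This function is smooth and supported in $\{|t|\le1/(2\pi)\}$. Termwise integration gives
$$Ju=(1-\kappa(a))\,\gamma(b).\tag{6}$$
By Parseval, Plancherel and Cauchy–Schwarz,
$$\|\nabla u\|_{L^2(Q)}^2=\sum_\xi|d_\xi|^2|\xi|\,\big(\|\rho\|_2^2+\|\rho'\|_2^2\big)\le\|\kappa\|_2\|\kappa'\|_2\int_{\mathbb R}(1+b^2)|\gamma|^2\,db,\tag{7}$$
where the norms of $\kappa$ and $\kappa'$ are taken on $[0,1]$.

*One block for each scale of the income difference.* Fix a function $\psi$ of finite bandwidth with $0\le\psi\le1$, $\psi(0)=1$, and $\psi\le\frac12$ on $|b|\ge1$. The squared Fourier transform of a suitably scaled even smooth probability density of compact support will do. Fix $c\in(0,1]$ with $\psi\ge\frac12$ on $[-c,c]$. For an integer $N\ge1$ and $1\le j\le N$, put
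$$\varphi_0(b)=1-(1-\psi(cb))^N,\qquad\varphi_j(b)=\psi(2^jb)^{3N},\qquad\gamma_j(b)=\frac{\varphi_{j-1}(b)-\varphi_j(b)}b .$$

The numerator of $\gamma_j$ has an integer bandwidth $B_j\le CN2^j$. It vanishes at zero, so its function $\rho$ has integral zero. Integration by parts shows that $\gamma_j$ has the same bandwidth.

We have $|\gamma_j|\le\min(CN2^j,1/|b|)$ and $\int b^2\gamma_j^2\le\int(\varphi_{j-1}+\varphi_j)\le CN$. Hence
$$\int(1+b^2)\gamma_j^2\,db\le CN2^j .$$

Let $\delta_j=2^{j-N}$. Let $\kappa_j\ge0$ be a smooth bump with period $1/B_j$ and mean one, supported on a fraction $\delta_j$ of each period. We can arrange $\kappa_j\le C/\delta_j$ and $|\kappa_j'|\le CB_j/\delta_j^2$. Then $\|\kappa_j\|_2\|\kappa_j'\|_2\le CB_j/\delta_j^2$.

By (7), the block $u_j$ built from $\gamma_j$ and $\kappa_j$ satisfies $\|\nabla u_j\|_{L^2(Q)}\le CN2^N$. So the model
$$f=t+\operatorname{Re}\sum_{j=1}^Nu_j$$
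agrees with $g$ near the data and has $\|\nabla f\|_{L^2(Q)}\le CN^22^N$.

*The attribution.* By (3) and (6),
$$H_f=1-\varphi_0(b)+\varphi_N(b)+\sum_{j=1}^N\big(\varphi_{j-1}(b)-\varphi_j(b)\big)\kappa_j(a).$$
Discard the event $|b|\le2^{-N}$. For each $j$, also discard the event that $|b|\le2^{1-j}$ and $\kappa_j(a)\ne0$. The total discarded probability is at most
$$2^{1-N}+\sum_{j=1}^N2^{2-j}\delta_j\le6N2^{-N}.$$

On the remaining event, $1-\varphi_0\le2^{-N}$ and $\varphi_N\le8^{-N}$. If $\kappa_j(a)\ne0$, then $|b|>2^{1-j}$, which forces $j\ge2$ and $\varphi_{j-1},\varphi_j\le8^{-N}$. Since $\kappa_j\le C2^N$, it follows that $|H_f|\le C2^{-N}$.

For large $K$, take the largest $N$ with $CN^22^N\le K$. For bounded $K$, take $f=g$ and enlarge the constant. $\square$

### A.4 Upper Bound in Theorem 9

Fix an integer $n\ge1$, and put $r=1/(4n^2)$ and $\delta=r2^{-4n}$. Define slopes
$$b_i=(i/n)^2,\qquad b_{2n+i}=-(i/n)^2\qquad(1\le i\le2n).$$
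Each $z\in\delta\mathbb Z$ has a unique expansion
$$z=r\Big(l+\sum_{i=1}^{4n}e_i2^{-i}\Big),\qquad l\in\mathbb Z,\quad e_i\in\{0,1\}.$$
Assign to it the height $\tau(z)=r\sum_ie_i2^{-i}/b_i$, which lies in $[-\frac14,\frac14]$.

Let $\chi\ge0$ be smooth and supported in $[-1,1]$, with integer translates summing to one. Let $\Theta$ be smooth and nondecreasing, with $\Theta(s)=\pm\frac12$ for $\pm s\ge1$. Define
$$f(y,t)=\sum_{z\in\delta\mathbb Z}\chi\Big(\frac{y-z}\delta\Big)\,\Theta\Big(\frac{t-\tau(z)}\delta\Big).$$
This model is monotone in $t$, agrees with $g$ on the data, and has $|\nabla f|\le C/\delta\le Cn^216^n$.

If $H_f\ne0$, the path meets a box $\{|y-z|\le\delta,\ |t-\tau(z)|\le\delta\}$ with $-1\le l\le1/r$. Then $a$ lies within $2\delta$ of
$$z-b\,\tau(z)=r\Big(l+\sum_ie_i2^{-i}(1-b/b_i)\Big).$$

Fix $0<|b|\le1$ and let $q=\lceil n\sqrt{|b|}\,\rceil\le n$. Put $k=q$ if $b>0$, and $k=2n+q$ if $b<0$. For $0\le s\le n$,
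$$0\le1-\frac b{b_{k+s}}\le1-\Big(\frac{q-1}{q+s}\Big)^2\le\frac{2(s+1)}q .$$
For every $i$, we also have $|1-b/b_i|\le1+n^2$. Therefore
$$\sum_{i\ge k}2^{-i}|1-b/b_i|\le C2^{-k}\big(q^{-1}+n^22^{-n}\big)\le C2^{-k}/q .$$
Since $k\le3n$, we also have $\delta\le r2^{-k}/q$.

Once $l$ and $e_1,\dots,e_{k-1}$ are fixed, $a$ is thus confined to an interval of length $Cr2^{-k}/q$. There are $(1/r+2)2^{k-1}$ such intervals, of total length at most $C/q$. Consequently,
$$\Pr(H_f\ne0)\le\int_{-1}^1\frac C{n\sqrt{|b|}}\,db\le\frac Cn .$$
For large $K$, take the largest $n$ with $Cn^216^n\le K$. For bounded $K$, take $f=g$ and enlarge the constant. $\square$
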